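\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title[Open-Loop Stability in the Perturbed Chemostat]{Sharp Conditions for Open-Loop Input-to-State Stability of Periodic Solutions in the Chemostat with Increasing Growth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $n$ species with increasing growth functions, constant yields and a common removal rate, competing for one nutrient. For one Monod species, Mazenc, Malisoff and De Leenheer found a periodic dilution rate that makes a sinusoidal trajectory input-to-state stable (ISS) under small disturbances. We extend this to every $n$ by letting the feed concentration vary as well. Periodic, piecewise continuous inputs that use no measurements can produce a positive periodic solution that is globally ISS under small disturbances if and only if no mixture of the species grows at least as fast as a different mixture at all available nutrient levels. This solution can be made to contain any given finite piece of trajectory whose total mass is below the maximal feed concentration. Convergence is exponential and the gain is linear. For one species and constant feed we treat every positive periodic solution, and we determine exactly which boxes of physically meaningful disturbances give ISS. In the original example, the disturbance bound rises from about $5.3\times10^{-4}$ to its optimal value, about $0.4413$. A three-species example shows that the criterion on mixtures is no longer sufficient if the feed is held at its maximum.
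\end{abstract}

\maketitle

\section{Introduction}

A chemostat is a stirred vessel of constant volume in which microorganisms grow on a continuously supplied nutrient. It is the standard model of competition for a resource \cite{SW}. With nutrient concentration $S$ and species concentrations $x=(x_1,\dots,x_n)$, its equations are
\begin{equation}\label{model}
\dot S=D(t)\,(F(t)-S)-\mu(S)\cdot x,\qquad
\dot x_i=x_i\,(\mu_i(S)-D(t)),
\end{equation}
where $\mu=(\mu_1,\dots,\mu_n)$. The operator chooses the dilution rate $D$ and the feed concentration $F$. We use units in which the yields equal $1$ and the richest available feed has concentration $1$. Throughout, each $\mu_i$ is a \emph{growth function}, meaning that
\[
\mu_i\in C^1([0,\infty)),\qquad \mu_i(0)=0,\qquad \mu_i'>0 .
\]
Errors $u=(u_1,u_2)$ in the pump speed and in the feed turn \eqref{model} into
\begin{equation}\label{pert}
\dot S=(D+u_1)(F+u_2-S)-\mu(S)\cdot x,\qquad
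\dot x_i=x_i\,(\mu_i(S)-D-u_1).
\end{equation}

Mazenc, Malisoff and De Leenheer \cite{MMD} studied the case $n=1$, $F\equiv1$ and $\mu(S)=mS/(a+S)$ with $m>4a+1$. They chose $D(t)$ so that $x_r(t)=\frac12+\frac14\cos t$ is the species component of a solution. Their main theorem says that the tracking error is input-to-state stable (ISS) when $|u_1|$ and $|u_2|$ are below an explicit small constant. Their input needs no measurement of the culture. They allow further species only if these die out. This leaves two problems.

\begin{itemize}
\item[]\textbf{Biological Problem B1.} Decide which communities can be driven, from every positive initial state and without measurements, to a periodic regime in which all species survive and which is robust to small errors.
\item[]\textbf{Biological Problem B2.} For one species and an arbitrary periodic regime with constant feed, find exactly how large the errors may be.
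\end{itemize}

Theorem \ref{main}, our main result, solves B1 when both $D$ and $F$ may vary. Theorem \ref{margin} solves B2 for boxes of disturbances, and it contains the main theorem of \cite{MMD}. Theorem \ref{obstruction} shows that the answer to B1 changes if $F\equiv1$.

Section \ref{review} discusses earlier work. Sections \ref{choose} and \ref{define} describe the reference trajectories and the stability notions. The theorems are stated in Section \ref{state}, discussed in Section \ref{discuss}, and proved in Sections \ref{proof1}--\ref{proof3}. Section \ref{examples} gives examples and Section \ref{concl} concludes.

\section{Review of the Literature and Comparison}\label{review}

With constant inputs, generically at most one species survives \cite{SW}. Two species can coexist under a periodic feed \cite{HS,Smith} or a periodic dilution rate \cite{BHW}. The idea that a fluctuating resource can support many species with differently shaped growth curves goes back at least to Levins \cite{Levins}. Rao and Roxin \cite{RR} designed a periodic feed, at constant dilution, that gives a positive periodic solution with any number of species. As noted in \cite{MMD}, its stability was not determined.

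Wolkowicz and Zhao \cite{WZ} gave sufficient conditions for persistence of $n$ species and for the existence of a positive periodic solution. Faria \cite{Faria} obtained existence results for models with delays. Guilmeau and Rapaport \cite{GR} showed that a periodic dilution rate can produce many neutrally stable coexistence orbits. Coexistence of three and four species is exhibited in \cite{BWF}. Karafyllis and Krstic \cite{KK} proved that Lotka--Volterra systems with a Volterra--Lyapunov stable matrix entrain globally to small inputs. There the unforced system already has a globally stable positive equilibrium, which \eqref{model} lacks for $n\ge2$.

Stabilization results for several species have used additional means. Mazenc, Malisoff and Harmand \cite{MMH} track periodic trajectories of two species by feedback. Mazenc, Robledo and Malisoff \cite{MRM} prove ISS of a coexistence equilibrium when organisms are supplied with the inflow. Theorem \ref{main} uses neither measurements nor reseeding. We know of no earlier result that gives a globally stable coexistence orbit of \eqref{model} for arbitrary $n$ under such inputs. Since we vary $D$, we do not decide the stability of the particular solution in \cite{RR}.

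For one species without disturbances, persistence thresholds are known \cite{EPR,RC,WZ}, as is the convergence of positive solutions to one another \cite{EPR,WZ}. The inequality in Theorem \ref{margin} is this known threshold, evaluated at the worst constant disturbance. What we add is its equivalence with an ISS estimate that is uniform over all time-varying disturbances in the box.

Several of our tools are borrowed. The function $\sum_i(e^{\eta_i}-1-\eta_i)$ is due to Volterra, and its use with a positive definite interaction matrix is classical \cite{Goh}. Correcting a Lyapunov function by an integral of its oscillating part is a standard averaging device; see \cite{MM}. The error coordinates and the passage from $W$ to $e^W-1$ come from \cite{MMD}. The new ingredient is a periodic schedule whose averaged interaction matrix is positive definite.

\section{Choosing Reference Trajectories}\label{choose}

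An input $(D,F)$, either periodic or defined on a compact interval, is \emph{admissible} if it is piecewise continuous and bounded, with $\inf D>0$, $\inf F>0$ and $F\le1$. Let $\X=(0,\infty)^{n+1}$ and $\one=(1,\dots,1)$. The total mass $z=S+\one\cdot x$ of a solution of \eqref{pert} satisfies
\begin{equation}\label{mass}
\dot z=(D+u_1)(F+u_2-z).
\end{equation}

A \emph{reference} is a periodic admissible input together with a solution $(S_r,x_r)$ of \eqref{model} in $\X$ that has the same period. By \eqref{mass}, its total mass satisfies $z_r\le1$, and $z_r\equiv1$ if $F\equiv1$. We write $\av{\cdot}$ for the mean over a period. For example, when $n=1$, a periodic $C^1$ function $x_r$ with values in $(0,1)$ gives the reference
\[
F\equiv1,\qquad S_r=1-x_r,\qquad D=\mu(1-x_r)-\dot x_r/x_r,
\]
provided this $D$ is positive.

An \emph{arc} is an admissible input on a compact interval together with a solution of \eqref{model} in $\X$ along which $z<1$. A reference \emph{contains} an arc if, after a time shift, their inputs and states agree on that interval.

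Our condition on the community is the following.
\begin{itemize}
\item[(N)] For every nonzero $c\in\R^n$ with $c\cdot\one=0$, there is $s\in(0,1)$ with $c\cdot\mu(s)<0$.
\end{itemize}
Each such $c$ is a positive multiple of a difference of two probability vectors. So (N) says that no mixture of the species grows at least as fast as a different mixture at every level in $(0,1)$. It always holds for $n=1$. For $n=2$ it says that $\mu_1-\mu_2$ changes sign on $(0,1)$.

\section{Definitions and the Stability Problem}\label{define}

Fix a reference. Disturbances are measurable functions with values in a compact set $\U\subset\R^2$ containing $0$. We always require that $D(t)+u_1\ge0$ and $F(t)+u_2>0$ for all $t$ and all $u\in\U$. While a solution stays in $\X$, \eqref{mass} gives
\begin{equation}\label{zbound}
z(t)\le\max\{z(t_0),\,1+\max\nolimits_{\U}u_2\}.
\end{equation}
Hence $\dot S/S$ and $\dot x_i/x_i$ are bounded below. Solutions starting in $\X$ therefore exist and remain in $\X$ for all later times.

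As in \cite{MMD}, the tracking error is
\[
y=(S-S_r,\eta),\qquad \eta_i=\ln x_i-\ln x_{r,i}.
\]
The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. A continuous function $\beta(r,t)$ is in $\mathcal{KL}$ if it is in $\mathcal K_\infty$ as a function of $r$ and decreases to $0$ as $t\to\infty$. The norm $|\cdot|$ is Euclidean, and $|u|_\infty$ is the essential supremum of $|u|$.

\begin{definition}[cf.\ \cite{Sontag}]
The reference is \emph{ISS on} $\U$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that
\begin{equation}\label{iss}
|y(t)|\le\beta(|y(t_0)|,t-t_0)+\gamma(|u|_\infty)
\end{equation}
for all $t\ge t_0\ge0$, all initial states in $\X$ and all $\U$-valued disturbances. It is \emph{exponentially ISS on} $\U$ if one can take $\beta(r,t)=\alpha(r)e^{-\lambda t}$ and $\gamma(r)=Cr$, with $\alpha\in\mathcal K_\infty$ and $C,\lambda>0$.
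\end{definition}

In these terms, B1 asks when some reference is ISS on a neighborhood of $0$. Problem B2 asks on which sets $\U$ a given one-species reference is ISS.

\section{Statement of Theorems}\label{state}

\begin{theorem}\label{main}
For any $n\ge1$ and any growth functions $\mu_1,\dots,\mu_n$, the following are equivalent.
\begin{itemize}
\item[(a)] Condition {\rm(N)} holds.
\item[(b)] Some reference attracts all undisturbed solutions that start sufficiently near it.
\item[(c)] For every arc, there are a reference containing it and a number $\bar u>0$ such that this reference is exponentially ISS on $[-\bar u,\bar u]^2$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{margin}
Let $n=1$, let $\mu$ be any growth function, and take any reference with $F\equiv1$. Let $\U=[u_1^-,u_1^+]\times[u_2^-,u_2^+]$ contain $0$, with $\inf D+u_1^-\ge0$, $\av D+u_1^->0$ and $1+u_2^->0$. Then the reference is ISS on $\U$ if and only if
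\begin{equation}\label{threshold}
\mu(1+u_2^-)>\av D+u_1^+ .
\end{equation}
In that case it is exponentially ISS on $\U$.
\end{theorem}

\begin{theorem}\label{obstruction}
There are three growth functions satisfying {\rm(N)} for which no reference with $F\equiv1$ is globally asymptotically stable in $\X$ for the undisturbed system.
\end{theorem}

\section{Discussion of the Theorems}\label{discuss}

\begin{remark}
Theorem \ref{margin} removes the Monod form, the condition $m>4a+1$ and the particular trajectory from the main theorem of \cite{MMD}. It replaces the disturbance bound by the optimal one. The gain constructed in \cite{MMD} is of order $\sqrt r$ near $0$, whereas ours is linear.
\end{remark}

\begin{remark}
Since $\eta$ is a logarithmic error, \eqref{iss} gives every species an eventual positive lower bound, independent of the initial state and of the disturbance in $\U$. Theorem \ref{main} is thus a dichotomy. Either no admissible periodic input gives even a locally attracting reference, or some input gives a globally attracting and robust one.
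\end{remark}

\begin{remark}
For $n\ge2$ one can prescribe an arc of any length, but not the whole reference. Indeed, the states of a reference determine its inputs, and some references are not attracting. For instance, if $n=2$, $F\equiv1$ and $D\equiv\mu_1(s)=\mu_2(s)$ with $s\in(0,1)$, there is a segment of positive equilibria.
\end{remark}

\begin{remark}
The reference built for Theorem \ref{main} alternates the given arc with a synchronizing phase at low biomass. This phase may be long and may use short bursts of strong dilution. The resulting $\bar u$ may be small, and we do not claim that it is optimal.
\end{remark}

\section{Proof of Theorem \ref{main}}\label{proof1}

The letter $C$ denotes positive constants that may change from line to line. They do not depend on the solution, the disturbance or $t_0$. We write $A\asymp B$ if $A/C\le B\le CA$. Differential relations hold almost everywhere.

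Clearly (c) implies (b). Suppose that (N) fails, so that $c\cdot\mu\ge0$ on $(0,1)$ for some $c\ne0$ with $c\cdot\one=0$. Along undisturbed solutions with $z\le1$,
\[
\tfrac{d}{dt}\,c\cdot\ln x=c\cdot\mu(S)\ge0 .
\]
Along a reference, $c\cdot\ln x$ is also periodic, hence constant. For small $\ell>0$, the solution with $z(t_0)=z_r(t_0)$ and $\eta(t_0)=\ell c$ therefore satisfies $c\cdot\eta\ge\ell|c|^2$ at all later times. So (b) implies (a).

It remains to prove that (a) implies (c). Assume (N) and fix an arc. Let $z^0,z^1\in(0,1)$ be its initial and final total masses.

\subsection*{Step 1: Error dynamics}
For any reference, put
\[
\zeta=z-z_r,\qquad w_i=e^{\eta_i}-1,\qquad
b=\int_0^1\mu'\big(S_r+\ell(S-S_r)\big)\,d\ell\in\R^n .
\]
Then $S-S_r=\zeta-x_r\cdot w$ and $\mu(S)-\mu(S_r)=(S-S_r)b$. Hence
\begin{equation}\label{err}
\begin{aligned}
\dot\zeta&=-(D+u_1)(\zeta-u_2)+u_1(F-z_r),\\
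\dot\eta&=-(x_r\cdot w)\,b+\omega,\qquad\text{where }\omega=\zeta b-u_1\one .
\end{aligned}
\end{equation}
Let $V(\eta)=\sum_i(e^{\eta_i}-1-\eta_i)$, so that $\nabla V=w$. On any set where $\max_i\eta_i$ is bounded above,
\begin{equation}\label{compare}
|w|\le C|\eta|,\qquad |w|^2\asymp\min\{1,V\},\qquad |\eta|^2\le C(e^{V/2}-1).
\end{equation}
Indeed, $V\asymp|w|^2\asymp|\eta|^2$ near $0$. Away from $0$, $|w|$ lies between two positive constants and $V\ge|\eta|/C$.

\subsection*{Step 2: Choice of nutrient levels}
For an integer $p\ge2$, let $s_k=k/(p+1)$ for $1\le k\le p$. On the compact set of unit vectors $c\perp\one$, the function $\min_kc\cdot\mu(s_k)$ converges uniformly to $\min_{[0,1]}c\cdot\mu$ as $p\to\infty$. The limit is continuous, and it is negative by (N). So for all large $p$, the convex cone generated by the vectors $\mu(s_k)$ and $\pm\one$ lies in no closed half-space. Being finitely generated, this cone is closed, so it equals $\R^n$. Writing $-\mu(s_1)$ as an element of the cone gives
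\begin{equation}\label{balance}
\sum_k\nu_k\,\mu(s_k)=\kappa\one,\qquad \nu_k\ge0,\quad \nu_1\ge1,\quad \kappa>0 .
\end{equation}

It follows that the $\mu_i$ are linearly independent on $[0,1]$. Indeed, if $c\cdot\mu\equiv0$ there, then $c\cdot\one=0$ by \eqref{balance}, and so $c=0$ by (N). Thus for $c\ne0$ and $f=c\cdot\mu$, integration by parts and $f(0)=0$ give
\[
\int_0^1(1-s)f'(s)f(s)\,ds=\frac12\int_0^1f(s)^2\,ds>0 .
\]
The matrix
\[
A=\sum_{k=1}^p(1-s_k)\,\mu'(s_k)\,\mu(s_k)^{\top}
\]
is $p+1$ times a Riemann sum for $\int_0^1(1-s)\mu'\mu^\top ds$. Hence, once $p$ is large, $c^\top Ac>0$ for all $c\ne0$. Fix $p$ so large that all of the above holds and $z^0,z^1\in(s_1,s_p)$.

Set
\[
d=\tfrac12\min_i\mu_i(s_1),\qquad g(s)=\mu(s)-d\one .
\]
Then $g_i\ge d$ on $[s_1,s_p]$. We claim that
\begin{equation}\label{span}
\Big\{\sum_k\tau_k\,g(s_k)-\theta\one\ :\ \tau_k\ge0,\ \theta\ge0\Big\}=\R^n .
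\end{equation}
By the cone property, every vector has this form with some $\theta\in\R$. By \eqref{balance}, $\sum_k\nu_kg(s_k)$ is a multiple of $\one$, and the multiple is positive because $g_i\ge d$. Adding a large multiple of $(\nu_k)$ to $(\tau_k)$ therefore makes $\theta\ge0$.

\subsection*{Step 3: Steering at low biomass}
A \emph{pattern} is a path $(\sigma,q)$ in $[s_1,s_p]\times(0,\infty)^n$, defined on a compact interval, that solves
\[
\dot\sigma=D\,(F_0-\sigma),\qquad \dot q_i=q_i\,(\mu_i(\sigma)-D)
\]
for some piecewise constant $D\ge d$ and $F_0\in[s_1/2,(1+s_p)/2]$. Multiplying $q$ by a positive number gives another pattern. Every pattern is an exact solution of \eqref{model} for the feed
\[
F=F_0+\mu(\sigma)\cdot q/D .
\]
So there is $q_*>0$, depending only on $p$ and $\mu$, such that every pattern with all $q_j\le q_*$ is an arc.

\begin{lemma}\label{block}
Let $s,\hat s\in[s_1,s_p]$ and $\xi,\hat\xi\in(0,\infty)^n$. For each $L\ge1$ there is a pattern from $(s,\xi)$ to $(\hat s,\hat\xi)$ along which $q_j\le\max\{e^{\mu_j(1)}\xi_j,\hat\xi_j\}$. These patterns can be chosen so that, for all $i$ and $j$,
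\begin{equation}\label{blocklimit}
\int\mu_i'(\sigma)\,q_j\,dt\ \longrightarrow\ \frac{\mu_i'(\hat s)\,\hat\xi_j}{g_j(\hat s)}\qquad\text{as }L\to\infty .
\end{equation}
\end{lemma}

\begin{proof}
Given $\theta,\tau_1,\dots,\tau_p\ge0$, start at $(s,\xi)$ and run three stages.
\begin{enumerate}
\item For a time $1/L$, use $F_0=s$ and $D=d+L\theta$.
\item Use $D=d$ and move $\sigma$ in turn to $s_1,\dots,s_p$ and then to $\hat s$. Use $F_0=s_1/2$ to go down and $F_0=(1+s_p)/2$ to go up, so that each move takes finite time. After the move to $s_k$, rest there for a time $\tau_k$ with $F_0=s_k$.
\item For a time $L$, use $F_0=\hat s$ and $D=d$.
\end{enumerate}
The total change in $\ln q$ is $\sum_k\tau_kg(s_k)-\theta\one$ plus a vector that does not depend on $\theta$ or the $\tau_k$. By \eqref{span}, we can choose these parameters so that $q$ ends at $\hat\xi$.

In stage 1 we have $q_j\le e^{\mu_j(1)}\xi_j$, so this stage contributes $O(1/L)$ to the integral. In stages 2 and 3 we have $\dot q_j\ge dq_j$. Hence $q_j(t)\le\hat\xi_je^{-d(t_e-t)}$ there, where $t_e$ is the final time. This proves the bound on $q_j$. It also shows that stage 2 contributes $O(e^{-dL})$, however long that stage lasts. Stage 3 contributes exactly
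$\mu_i'(\hat s)\hat\xi_j(1-e^{-g_j(\hat s)L})/g_j(\hat s)$.
\end{proof}

Define $\xi^k\in(0,\infty)^n$ by $\xi^k_j=(1-s_k)\mu_j(s_k)g_j(s_k)$. Use Lemma \ref{block} to join the points
\[
(s_1,\xi^1),\ (s_2,\xi^2),\ \dots,\ (s_p,\xi^p),\ (s_1,\xi^1)
\]
in this order. This gives a closed pattern $(\sigma,q)$ on an interval $[0,T]$. Put $M(t)=\mu'(\sigma(t))q(t)^\top$. By \eqref{blocklimit}, $\int_0^TM\,dt\to A$ as $L\to\infty$. Fix $L$ so large that $\bar M=T^{-1}\int_0^TM\,dt$ satisfies
\begin{equation}\label{posdef}
c^\top\bar Mc>0\qquad\text{for all }c\ne0 .
\end{equation}
For small $\eps\in(0,1]$, the path $(\sigma,\eps q)$ is a closed arc. We call it the \emph{cycle}.

\subsection*{Step 4: A Lyapunov function along the cycle}
In this step $(S_r,x_r)=(\sigma,\eps q)$, we assume $|\zeta|\le\eps$, and all constants are independent of $\eps$. Note that $0<S<z\le2$.

Choose $0<a_-\le a_+$ so that $[a_-,a_+]$ contains the values of every $q_j$, and of every $\mu_i'$ on $[0,2]$. Then $b,q\in[a_-,a_+]^n$. Since $w_i>-1$, we have $w_i\ge|w_i|-2$. So both $b\cdot w$ and $q\cdot w$ are at least $a_-|w|-2na_+$. Put $R=4na_+/a_-$. Using also \eqref{posdef}, we find $c_0>0$ with
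\begin{equation}\label{coercive}
\begin{aligned}
(b\cdot w)(q\cdot w)&\ge c_0|w|^2&&\text{if }|w|\ge R,\\
w^\top\bar Mw&\ge c_0|w|^2&&\text{for all }w.
\end{aligned}
\end{equation}
Let $\chi:\R^n\to[0,1]$ be smooth, equal to $1$ for $|w|\le R$ and to $0$ for $|w|\ge2R$. Define
\[
P(t)=\int_0^t\big(M(\ell)-\bar M\big)\,d\ell,\qquad
Q=\chi(w)\,w^\top P(t)w,\qquad W=V+\eps Q .
\]
Since $Q$ vanishes for $|w|\ge2R$, we have $|\nabla_\eta Q|\le C|w|$ and, by \eqref{compare}, $|Q|\le CV$. Also,
\[
\partial_tQ=\chi\,\big[(\mu'(\sigma)\cdot w)(q\cdot w)-w^\top\bar Mw\big].
\]
Together with \eqref{err}, this gives the identity
\begin{align*}
\dot W={}&-\eps\big[(1-\chi)(b\cdot w)(q\cdot w)+\chi\,w^\top\bar Mw\big]\\
&+\eps\chi\,\big((\mu'(\sigma)-b)\cdot w\big)(q\cdot w)-\eps^2(q\cdot w)(b\cdot\nabla_\eta Q)\\
&+(w+\eps\nabla_\eta Q)\cdot\omega .
\end{align*}
By \eqref{coercive}, the first line is at most $-\eps c_0|w|^2$. Where $\chi\ne0$, we have $|S-\sigma|=|\zeta-\eps q\cdot w|\le C\eps$. So $\mu'(\sigma)-b\to0$ uniformly there as $\eps\to0$, and the second line is $o(\eps)|w|^2$. For small $\eps$ we conclude that
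\begin{equation}\label{decay}
\tfrac12V\le W\le2V,\qquad \dot W\le-\tfrac12\eps c_0|w|^2+2|w||\omega| .
\end{equation}
Fix such an $\eps$, small enough that also $\eps e^{\mu_j(1)}\xi^1_j\le q_*$ for all $j$. Since $P(0)=P(T)=0$, we have $W=V$ at both ends of the cycle.

\subsection*{Step 5: Inserting the given arc}
Extend the arc forward with $F=z^1$ and a constant $D>\max_i\mu_i(1)$. Then $z$ stays equal to $z^1$, so $x\to0$ and $S\to z^1$.

Let $S^0$ be the initial nutrient level of the arc. Extend the arc backward with $F=z^0$ and a constant $D\in(0,\min_i\mu_i(S^0))$. Then $z$ stays equal to $z^0$. In reversed time, every $x_i$ decreases as long as $S\ge S^0$, and this in turn makes $S=z^0-\one\cdot x$ increase. So $x\to0$ and $S\to z^0$ as $t\to-\infty$.

The given arc is therefore part of a longer arc at whose two ends $S\in[s_1,s_p]$ and $e^{\mu_j(1)}x_j\le q_*$ for all $j$. Lemma \ref{block} joins the base point $(s_1,\eps\xi^1)$ of the cycle to the start of the longer arc, and joins its end back to the base point. Both connecting patterns have all $q_j\le q_*$, so they are arcs. We obtain a closed arc, the \emph{loop}, which contains the given arc. Let $T'$ be its duration.

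Our reference consists of $N$ copies of the cycle followed by the loop, repeated periodically. The integer $N$ is chosen below. The ranges of the inputs and states of this reference do not depend on $N$.

\subsection*{Step 6: The ISS estimate}
Let $D_o=\inf D$ and take $\bar u\le\frac12\min\{D_o,\inf F\}$. By \eqref{err} and $|F-z_r|\le1$,
\begin{equation}\label{zeta}
|\zeta(t)|\le|\zeta(t')|\,e^{-D_o(t-t')/2}+(1+2/D_o)\,|u|_\infty\qquad(t\ge t'\ge t_0).
\end{equation}

Define $W$ as in Step 4 on each copy of the cycle, and put $W=V$ on the loop. Then $W$ is locally absolutely continuous along solutions. Consider times at which $|\zeta|\le\eps$. At such times $z\le2$, so $b$ is bounded and $\max_i\eta_i$ is bounded above. On the loop, \eqref{err} gives $\dot W\le C|w|^2+|w||\omega|$. Put $Y=e^W-1$. By \eqref{compare},
\[
e^W|w|^2\asymp e^W\min\{1,W\}\asymp Y .
\]
We apply $2|w||\omega|\le\frac14\eps c_0|w|^2+C|\omega|^2$ to \eqref{decay} and to the bound on the loop, and multiply by $e^W=1+Y$. This gives
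\begin{equation}\label{Y}
\dot Y\le k(t)\,Y+C_0|\omega|^2(1+Y),\qquad
k(t)=\begin{cases}-k_1&\text{on the cycles},\\ k_2&\text{on the loop},\end{cases}
\end{equation}
with positive constants $k_1,k_2,C_0$ that do not depend on $N$. Fix $N$ with $k_1NT>k_2T'$, so that $\av k<0$. Choose $\lambda>0$ with $4\lambda\le-\av k$ and $2\lambda\le D_o$.

After $\bar u$ is decreased, \eqref{zeta} gives every solution a time $t_1\ge t_0$ such that
\[
|\zeta|\le\eps\quad\text{and}\quad C_0|\omega|^2\le\lambda\qquad\text{on }[t_1,\infty).
\]
The waiting time $t_1-t_0$ is bounded in terms of $|y(t_0)|$, and it is zero when $|y(t_0)|$ is small. For $t\ge t'\ge t_1$, \eqref{Y}, the periodicity of $k$ and \eqref{zeta} give
\begin{gather*}
\dot Y\le(k+\lambda)Y+C_0|\omega|^2,\qquad
\exp\int_{t'}^t(k+\lambda)\le Ce^{-3\lambda(t-t')},\\
|\omega(t)|^2\le C\zeta(t_1)^2e^{-2\lambda(t-t_1)}+C|u|_\infty^2 .
\end{gather*}
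Integrating, we get
\[
Y(t)\le C\big(Y(t_1)+\zeta(t_1)^2\big)e^{-2\lambda(t-t_1)}+C|u|_\infty^2 .
\]
On $[t_1,\infty)$, \eqref{compare} gives $|\eta|^2\le CY$ and $|y|\asymp|\zeta|+|\eta|$. Moreover $Y\le e^{2V}-1$, and $(e^{2V}-1)/|\eta|^2$ is bounded on bounded sets. Combining these facts with \eqref{zeta}, we find a nondecreasing function $K$ such that
\begin{equation}\label{late}
|y(t)|\le K(|y(t_1)|)\,|y(t_1)|\,e^{-\lambda(t-t_1)}+C|u|_\infty\qquad(t\ge t_1).
\end{equation}
Lemma \ref{wait} in the appendix absorbs the waiting time and yields exponential ISS. This proves (c). \qed

\section{Proof of Theorem \ref{margin}}\label{proof2}

Suppose first that the reference is ISS on $\U$. Take $u\equiv(u_1^+,u_2^-)$ and an initial state with $z=1+u_2^-$. Then $z$ is constant. By \eqref{iss}, $\ln x$ is bounded, so $x\ge\ell$ for some $\ell>0$. Hence
\[
\tfrac d{dt}\ln x\le\mu(1+u_2^--\ell)-D-u_1^+ .
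\]
Averaging over long intervals gives $\mu(1+u_2^--\ell)\ge\av D+u_1^+$, which implies \eqref{threshold}.

Conversely, assume \eqref{threshold}, and let $T$ be the period. We use the notation of Step 1. Put $\lambda_0=\av D+u_1^->0$ and
\[
\rho(t)=\exp\Big(-\int_{t_0}^t(D+u_1)\Big)\le\min\{1,\,Ce^{-\lambda_0(t-t_0)}\}.
\]
Here $F=z_r=1$. By \eqref{err}, $\zeta(t)-\rho(t)\zeta(t_0)$ is the integral of $u_2$ against a nonnegative weight of total mass $1-\rho(t)$. Therefore
\begin{equation}\label{zeta1}
u_2^-\le\zeta(t)-\rho(t)\zeta(t_0)\le u_2^+,\qquad
|\zeta(t)|\le\rho(t)|\zeta(t_0)|+|u|_\infty .
\end{equation}

Choose $\ell\in(0,\min x_r)$ so small that $2\ell<1+u_2^-$ and
\[
\theta:=\mu(1+u_2^--2\ell)-\av D-u_1^+>0 .
\]
After a first waiting time, $u_2^--\ell\le\zeta\le u_2^++\ell$. From then on, whenever $x\le\ell$ we have $S=1+\zeta-x\ge1+u_2^--2\ell$, and so
\[
\tfrac d{dt}\ln x\ge\theta+\av D-D(t).
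\]
The integral of $\av D-D$ over any interval is at least $-T\av D$. So after a second waiting time we reach a time $t_1$ with $x(t_1)\ge\ell$, and $x\ge\ell e^{-T\av D}$ on $[t_1,\infty)$. Since $\dot x/x\ge-C$ at all times, both waiting times are bounded in terms of $|y(t_0)|$. Both are zero when $|y(t_0)|$ is small.

On $[t_1,\infty)$, the pair $(S,\eta)$ lies in a bounded set that does not depend on the solution. There $b\asymp1$ and $|y|\asymp|\zeta|+|\eta|$. The second equation in \eqref{err} becomes
\[
\dot\eta=-k(t)\,\eta+b\zeta-u_1,\qquad k=b\,x_r\,\frac{e^\eta-1}{\eta}\ge k_0>0,
\]
where the quotient is read as $1$ at $\eta=0$. We apply variation of constants and use \eqref{zeta1} with $t_1$ in place of $t_0$. This gives \eqref{late}, with a constant $K$, for any $\lambda\in(0,\min\{k_0,\lambda_0\})$. Lemma \ref{wait} completes the proof. \qed

\section{Proof of Theorem \ref{obstruction}}\label{proof3}

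In the example below, species 3 forces any reference to spend most of its relevant time in two ranges of nutrient levels. In those ranges, competition between species 1 and 2 favors whichever is already common.

\subsection*{Step 1: The growth functions}
For $S<1$, use the coordinate $v=-\ln(1-S)$. Let $\mu_0$ be a growth function such that $f_0(v):=\mu_0(S)$ equals $v$ for $0\le v\le14$. Put $I=[4,5]\cup[8,9]$ and $J=[1,12]$. Fix $C^1$ functions as follows.
\begin{itemize}
\item $h$ is supported in $[2,11]$, with $h(v)=7-v$ on $[3,6]$ and $h(v)=v-11$ on $[7,10]$.
\item $\psi_+$ has values in $[0,1]$, is supported in $I$, and equals $1$ at $4.5$ and $8.5$.
\item $\psi_-$ has values in $[0,1]$, is supported in $[\frac12,13]$, equals $1$ on $J\setminus I$, and vanishes at $4.5$ and $8.5$.
\item $\phi$ is supported in $J$, and equals $1$ on $[4,5]$ and $-1$ on $[8,9]$.
\end{itemize}
For $\delta\in(0,1)$, set $\psi=\delta\psi_+-\psi_-$ and
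\[
f_1=f_0+\eps h,\qquad f_2=f_0-\eps h,\qquad f_3=f_0+\eps\psi .
\]
Let $\mu_i(S)=f_i(v)$ for $S<1$, and $\mu_i(S)=\mu_0(S)$ for $S\ge1$. Fix $\eps>0$ so small that, for every $\delta$, the $\mu_i$ are growth functions and $|f_i-f_0|<\frac12$. We choose $\delta$ at the end. Below, $C$ depends neither on $\delta$ nor on the reference.

If $c\ne0$ and $c\cdot\one=0$, then $c\cdot\mu=\eps[(c_1-c_2)h+c_3\psi]$. If $c_3>0$, this is negative at $v=1$. If $c_3\le0$, it is negative at $v=4.5$ or at $v=8.5$. So (N) holds.

\subsection*{Step 2: The reference and two boundary orbits}
Suppose that a $T$-periodic reference with $F\equiv1$ is globally asymptotically stable. All integrals below are over $[0,T]$. Since $z_r\equiv1$, we have $e^{-v_r}=\one\cdot x_r$, and hence
\begin{equation}\label{vr}
\dot v_r=D-\sum_i\pi_if_i(v_r),\qquad\text{where }\pi_i=x_{r,i}/(\one\cdot x_r).
\end{equation}
Let $E$ and $B$ be the times per period that $v_r$ spends in $I$ and in $J\setminus I$, respectively. The periodic function $\ln(x_{r,3}^2/(x_{r,1}x_{r,2}))$ has derivative $2\eps\psi(v_r)$. So $0=\int\psi(v_r)\le\delta E-B$, that is,
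\begin{equation}\label{BE}
B\le\delta E .
\end{equation}
Moreover $E>0$. Otherwise $B=0$ too, and $v_r$ avoids $(1,12)$. By stability, nearby solutions would then avoid the support of $h$ and keep $x_1/x_2$ constant. This contradicts attractivity.

For $k=1,2$, consider the equation $\dot v=D-f_k(v)$ on $[0,\infty)$. Its period map increases the value $0$. It decreases large values, because $\dot v$ is bounded and $\av D=\av{f_k(v_r)}<\sup f_k$. So there is a positive $T$-periodic solution $v_k$. It gives a periodic solution of \eqref{model} with $z\equiv1$ and $x_k=e^{-v_k}$, in which the other two species are absent.

We claim that $|v_k-v_r|<1$ at all times. The difference $v_k-v_r$ is periodic and $C^1$. At an extremum, $f_k(v_k)=\sum_i\pi_if_i(v_r)$, so $|f_0(v_k)-f_0(v_r)|<1$. If $\min\{v_k,v_r\}\le13$ there, this forces $|v_k-v_r|<1$. Otherwise all the perturbations of $f_0$ vanish and $v_k=v_r$. The claim follows.

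\subsection*{Step 3: One boundary orbit attracts}
Put $\Delta=v_2-v_1$ and $H=h(v_1)+h(v_2)$. The claim gives $|\Delta|\le2$ and the following facts.
\begin{itemize}
\item If $v_r\notin J$, then $h(v_1)=h(v_2)=0$.
\item If $v_r\in J$, then $\dot\Delta=-\Delta+\eps H$.
\item If $v_r\in I$, then $h(v_1)-h(v_2)=\phi(v_r)\Delta$ and $\phi(v_r)H\ge2$.
\end{itemize}
Using these and integrating by parts, we get
\begin{align*}
\int\big(h(v_1)-h(v_2)\big)&\ge\int\phi(v_r)\Delta-CB\\
&=\eps\int\phi(v_r)H+\int\phi'(v_r)\,\dot v_r\,\Delta-CB\\
&\ge2\eps E-2\int|\phi'(v_r)|\,|\dot v_r|-CB .
\end{align*}
By periodicity, $\int|\phi'(v_r)|\,\dot v_r=0$. By \eqref{vr} and $D>0$, we have $\dot v_r\ge-C$. Also $\phi'$ vanishes outside $J\setminus I$. Hence
\[
\int|\phi'(v_r)|\,|\dot v_r|=2\int|\phi'(v_r)|\max\{-\dot v_r,0\}\le CB .
\]
With \eqref{BE}, this yields $\int(h(v_1)-h(v_2))\ge(2\eps-C\delta)E$. Fix $\delta<\min\{1,\eps/4,\eps/C\}$. Then, for $k=1$ or $k=2$,
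\[
\Gamma:=\int(f_0-f_k)(v_k)\le-\tfrac12\eps^2E<0 .
\]

Linearize \eqref{model} along the boundary orbit of this species $k$, in the variables $(x_{3-k},x_3,z,\ln x_k)$. The linearization is triangular. Since $\int D=\int f_k(v_k)$, the logarithms of its Floquet multipliers are
\[
2\Gamma,\qquad \Gamma+\eps\int\psi(v_k),\qquad -\int D,\qquad -\int\mu_k'(S)\,x_k .
\]
If $\psi(v_k)>0$, then $v_k\in I$ and so $v_r\in J$. Thus $\int\psi(v_k)\le\delta(E+B)\le2\delta E<\eps E/2$, and all four numbers are negative. The boundary orbit therefore attracts nearby points of $\X$. This contradicts the global attractivity of the reference. \qed

\section{Examples}\label{examples}

The example in \cite{MMD} has $\mu(S)=10S/(\frac12+S)$ and $S_r=\frac12-\frac14\cos t$, and there $D\ge7/3$. The constants defined in that paper are $c=98$, $\kappa=4036/9$ and $C_1=1/5$. Its theorem gives ISS on $[-\bar u,\bar u]^2$ for
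\[
\bar u<\frac{C_1}{\sqrt{8(1+2c\kappa C_1)}}\approx5.3\times10^{-4}.
\]
For this reference, $\av D=\av{\mu(S_r)}=10-20/\sqrt{15}$. By Theorem \ref{margin}, for $\bar u<1$ the reference is ISS on $[-\bar u,\bar u]^2$ exactly when
\[
\frac{10(1-\bar u)}{\frac32-\bar u}>10-\frac{20}{\sqrt{15}}+\bar u .
\]
This means $\bar u<u^*$ with $u^*\approx0.4413$, a range more than $800$ times larger.

For an example with any number of Monod species, take distinct $a_1,\dots,a_n>0$ and
\[
\mu_i(S)=\frac{m_iS}{a_i+S},\qquad m_i=\frac1{1-a_i\ln(1+1/a_i)} .
\]
Then $\int_0^1\mu_i=1$ for each $i$. If $c\ne0$ and $c\cdot\one=0$, then $c\cdot\mu$ has integral zero over $[0,1]$. It is not identically zero there, because the poles $-a_i$ are distinct. So (N) holds. By compactness of the set of unit vectors $c\perp\one$, (N) persists under small changes of the parameters. For every $n$, Theorem \ref{main}(c) thus applies to a nonempty open set of Monod communities.

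\section{Conclusions}\label{concl}

For the chemostat \eqref{model} with increasing growth functions, condition (N) decides whether periodic dilution and feed can produce globally stable coexistence that is ISS under small disturbances. For one species with constant feed, inequality \eqref{threshold} gives the exact range of ISS among physically meaningful boxes. With $F\equiv1$ and three species, (N) is not sufficient. We have not found the criterion that replaces (N) in that case, nor the optimal disturbance bound for $n\ge2$.

\section*{Appendix}

\begin{lemma}\label{wait}
Fix a reference and a set $\U$ as in Section \ref{define}. Let $C,\lambda>0$, and let $\tau,K:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\tau=0$ near $0$. Suppose that every solution of \eqref{pert} in $\X$ with a $\U$-valued disturbance satisfies \eqref{late} for some $t_1\in[t_0,t_0+\tau(|y(t_0)|)]$. Then the reference is exponentially ISS on $\U$.
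\end{lemma}

\begin{proof}
Let $r=|y(t_0)|$. By \eqref{zbound}, $S$ and $|\dot\eta|$ are bounded in terms of $r$. So there is a nondecreasing function $G$, with $G(r)=r$ near $0$, such that $|y|\le G(r)$ on $[t_0,t_0+\tau(r)]$. Together with \eqref{late}, this gives, for all $t\ge t_0$,
\[
|y(t)|\le\alpha_0(r)e^{-\lambda(t-t_0)}+C|u|_\infty,\qquad
\alpha_0(r)=\big(1+K(G(r))\big)\,G(r)\,e^{\lambda\tau(r)} .
\]
The function $\alpha_0$ is nondecreasing and is $O(r)$ near $0$. Hence $\alpha(r)=r+\int_1^2\alpha_0(r\ell)\,d\ell$ belongs to $\mathcal K_\infty$ and satisfies $\alpha\ge\alpha_0$.
\end{proof}

\end{document}
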